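\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ex}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Output Confinement\\ in Real-Time Spatiotemporal Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Das, Upadhyay and Jagtap: their model-free controller keeps the output of an unknown pure-feedback system inside a moving ball, and so completes a reach-avoid-stay task on time. Since the horizon is finite, no Lyapunov function has to decrease. It is enough to bound the derivative of a barrier by a constant, which takes one inequality for the output stage and one for all other stages. The plant, controller and numbered assumptions are the original ones. We make explicit the conditions that the original statement leaves implicit: the obstacles move in a Lipschitz way, the tube exists with positive radius, and the controller is defined at the initial state. An example shows that the condition on the tube cannot be dropped.
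\end{abstract}

\section{Introduction}
A robot that must reach a goal by a deadline, among moving obstacles and without a model of its own dynamics, can split the job in two. It generates a safe moving region online, and it uses feedback to stay in that region. Das, Upadhyay and Jagtap \cite{DUJ} do this with a ball-shaped spatiotemporal tube (STT). Their main result, \cite[Theorem~4.1]{DUJ}, states that the feedback succeeds. Its proof uses a theorem and a lemma about the tube, followed by a three-step Lyapunov argument for the first stage of the plant. For the other stages it refers to \cite{DBJ}, where the three steps are repeated.

Feedback of this kind comes from funnel control \cite{IRS,BIR} and prescribed performance control \cite{BR,MLBD}. The usual proofs find a threshold beyond which the error must decrease. They then show that the threshold is never passed, by Lyapunov comparison \cite{BR,DBJ} or by contradiction at a crossing time \cite{BIR,ZY}. The closest predecessor of our proof is that of Bechlioulis and Rovithakis \cite{BR}. From it we keep the idea of working stage by stage along one maximal solution, with the next tracking error treated as a bounded perturbation.

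Barrier methods offer another viewpoint. Funnel-type feedback is known to be related to gradients of barrier functions \cite{NWMND,LKDBW}. It is also known that a barrier may grow, provided that it does not blow up \cite{AS,AXGT}. The completion of the square used below is the classical nonlinear damping estimate \cite{KKK}. None of these ingredients is new.

In this work we combine them to remove the threshold argument. The contributions are:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~4.1]{DUJ} for every order, dimension and choice of gains. It consists of Lemma~\ref{lem:tube} and the proof of Theorem~\ref{thm:main}, and imports only the existence and continuation theorem for differential equations. It holds under the three assumptions of \cite{DUJ}, for Lipschitz obstacles, whenever the tube and the initial control value are well defined.
\item An example showing that the tube equations do not always produce a well-defined tube, so that this hypothesis is necessary.
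\end{itemize}

\section{Preliminaries and Problem Formulation}
\subsection{Notation}\label{sec:not}
We write $[a;b]=\{a,\dots,b\}$, and $\B(c,\rho)$ for the closed Euclidean ball. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. Recall that a locally Lipschitz map is Lipschitz on compact sets.

We use Carath\'eodory's theorem \cite[Section~I.5]{Hale}. Let $\Omega\subset\R\times\R^m$ be open. Let $F:\Omega\to\R^m$ be measurable in $t$, continuous in $x$, and bounded on each compact set by an integrable function of $t$. Then $\dot x=F(t,x)$ has a right-maximal solution from every point of $\Omega$, and the graph of such a solution lies in no compact subset of $\Omega$. The solution is unique if $F$ is Lipschitz in $x$ on compact sets.

\subsection{System Definition}
The plant is
\begin{equation}\label{eq:sys}
\dot x_k=f_k(\overline x_k)+g_k(\overline x_k)x_{k+1}+w_k(t),\quad k\in[1;N],\qquad x_{N+1}:=u,\quad y=x_1,
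\end{equation}
where $\overline x_k=(x_1,\dots,x_k)$ and the disturbances $w_k$ are bounded and measurable. As in the proof in \cite{DUJ}, no separate state constraints are imposed, so each $x_k$ ranges over $\R^n$.

\begin{assumption}\label{as:lip}
The unknown maps $f_k$ and $g_k$ are locally Lipschitz.
\end{assumption}
\begin{assumption}\label{as:pd}
There are constants $\underline g_k>0$ with $v^\top g_k(\overline x_k)v\ge\underline g_k\norm v^2$ for all $v$ and $\overline x_k$.
\end{assumption}

\subsection{Problem Formulation}
Fix a deadline $t_c>0$. The unsafe set is $\U(t)=\bigcup_{j=1}^{n_o}\B(o^{(j)}(t),\rho_o^{(j)}(t))$. We take $o^{(j)}$ and $\rho_o^{(j)}\ge0$ to be Lipschitz on $[0,t_c]$; boundedness of their derivatives is used tacitly in \cite{DUJ}. The initial set $\So$ is disjoint from $\U(0)$, and the target $\T$ is disjoint from $\U(t_c)$.

\begin{definition}
The output satisfies the \emph{temporal reach-avoid-stay} (T-RAS) task if $y(0)\in\So$, $y(t_c)\in\T$, and $y(t)\notin\U(t)$ for all $t\in[0,t_c]$.
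\end{definition}

\begin{problem}
Show that, with the tube and controller of \cite{DUJ}, the closed-loop solution exists on $[0,t_c]$ and satisfies the T-RAS task.
\end{problem}

\section{The Spatiotemporal Tube (STT)}
We recall the construction of \cite{DUJ}. Choose $0<\rho_{\min}<\rho_{\max}$ and points $s,\eta$ with $\B(s,\rho_{\max})\subseteq\So$ and $\B(\eta,\rho_{\max})\subseteq\T$. Write $d_j=\norm{\sigma-o^{(j)}}-\rho_o^{(j)}$ for the clearance of the center $\sigma$ from obstacle $j$. The center obeys
\begin{equation}\label{eq:cen}
\dot\sigma=\frac{k_1t_c}{t_c-t}(\eta-\sigma)+\sum_{j=1}^{n_o}(k_{2,j}m_j+k_{3,j}v_j)\theta_j,\qquad\sigma(0)=s,
\end{equation}
where $k_1t_c>1$, $k_{2,j},k_{3,j}>0$,
\[
m_j=\frac{\sigma-o^{(j)}}{(d_j-\rho_{\min})^3},\qquad
\theta_j=\max\Big\{\frac1{d_j}-\frac1{\rho_{\max}},\,0\Big\},
\]
and $v_j$ is any measurable, locally bounded choice of a vector orthogonal to $m_j$. For a parameter $\nu>0$, the radius \cite[Eq.~(15)]{DUJ} is given by
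\begin{equation}\label{eq:rad}
\ex^{-\nu\rho}=\ex^{-\nu\rho_{\max}}+\sum_{j=1}^{n_o}\ex^{-\nu d_j}.
\end{equation}

\begin{definition}\label{def:stt}
We call $\Gamma(t)=\B(\sigma(t),\rho(t))$ an \emph{STT} if $\sigma$ is continuous on $[0,t_c]$ and solves \eqref{eq:cen} on $[0,t_c)$, with the right-hand side defined throughout, and if $\rho>0$ on $[0,t_c]$.
\end{definition}

\begin{assumption}\label{as:sep}
At the deadline, $d_j(t_c)>\rho_{\max}$ for every $j$.
\end{assumption}

\begin{remark}
In \cite{DUJ}, too, the STT is a hypothesis of the main theorem. Its radius is positive by Definition~2.4 there, Assumption~3 presupposes that $\sigma(t_c)$ exists, and Remark~3.5 notes that a tube may not be found. Without such $\sigma$ and $\rho$ the controller is undefined. If that theorem is instead read as asserting that \eqref{eq:cen}--\eqref{eq:rad} always yield an STT, then it is false; see Section~\ref{sec:fail}.
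\end{remark}

The next lemma contains all that we need about the tube.

\begin{lemma}\label{lem:tube}
Let $\Gamma$ be an STT satisfying Assumption~\ref{as:sep}. Then $\sigma$ and $\rho$ are Lipschitz on $[0,t_c]$. Moreover, $\Gamma(0)\subseteq\So$, $\Gamma(t_c)\subseteq\T$, and $\Gamma(t)\cap\U(t)=\emptyset$ for all $t\in[0,t_c]$.
\end{lemma}

\begin{proof}
By continuity, all $\theta_j$ vanish on some $[t_1,t_c]$ with $t_1<t_c$. There \eqref{eq:cen} gives $\sigma(t)=\eta+(t_c-t)^{k_1t_c}c$ for a constant vector $c$. This function is Lipschitz, and $\sigma(t_c)=\eta$. On $[0,t_1]$ the denominators in \eqref{eq:cen} are continuous and nonzero, so $\dot\sigma$ is bounded. Hence $\sigma$, the $d_j$ and $\rho$ are Lipschitz on $[0,t_c]$.

Every term in \eqref{eq:rad} is positive, so $\rho\le\rho_{\max}$ and $\rho<d_j$ for all $j$. The first inequality gives the two inclusions, and the second gives the disjointness.
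\end{proof}

\section{Controller Design and Analysis}
We write the controller of \cite{DUJ} in a form common to all stages. Let $\psi(a)=\ln\frac{1+a}{1-a}$ and fix gains $\kappa_k>0$. Stage $k$ receives a reference $r_k$ and forms the normalized error
\begin{equation}\label{eq:z}
z_k=G_k(t)^{-1}(x_k-r_k).
\end{equation}
Provided that $z_k$ lies in a bounded open set $D_k$, it returns $r_{k+1}$. The input is $u=r_{N+1}$.

\medskip\noindent\textbf{Stage $1$:} Here $r_1=\sigma$, $G_1=\rho I_n$, $D_1$ is the open unit ball, and
\begin{equation}\label{eq:c1}
r_2=-\kappa_1\rho\,\psi(\norm{z_1})\,z_1.
\end{equation}
We attach to this stage the barrier $V_1(z)=-\ln(1-\norm z^2)$.

\medskip\noindent\textbf{Stage $k\in[2;N]$:} Here $D_k=(-1,1)^n$, and $G_k$ is diagonal with entries $(p_{k,i}-q_{k,i})\ex^{-\mu_{k,i}t}+q_{k,i}$, where $p_{k,i}>q_{k,i}>0$ and $\mu_{k,i}\ge0$. With the barrier $V_k(z_k)=\sum_i\psi(z_{k,i})^2$, the law $r_{k+1}=-\kappa_k\xi_k\varepsilon_k$ of \cite{DUJ} reads
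\begin{equation}\label{eq:ck}
r_{k+1}=-\kappa_kG_k^{-1}\Big(\frac{4\psi(z_{k,i})}{1-z_{k,i}^2}\Big)_{i\in[1;n]}=-\kappa_kG_k^{-1}\nabla V_k(z_k).
\end{equation}

At every stage, the sublevel sets of $V_k$ are compact subsets of $D_k$. Also, since $\rho$ is Lipschitz, $r_{k+1}$ is a locally Lipschitz function of $(t,z_k)\in[0,t_c]\times D_k$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an STT, and let Assumptions~\ref{as:lip}--\ref{as:sep} hold. Suppose that the controller \eqref{eq:c1}--\eqref{eq:ck} is defined at $t=0$, that is, $\norm{y(0)-s}<\rho(0)$ and $|x_{k,i}(0)-r_{k,i}(0)|<p_{k,i}$ for all $k\ge2$ and all $i$. Then the closed loop has a unique solution on $[0,t_c]$, its state and input are bounded, and
\[
\norm{y(t)-\sigma(t)}<\rho(t)\qquad\text{for all }t\in[0,t_c].
\]
In particular, $y(t)\in\Gamma(t)$ and the T-RAS task is satisfied.
\end{theorem}

\begin{proof}
Extend the time-dependent data outside $[0,t_c]$ by their endpoint values. The successive conditions $z_1\in D_1,\dots,z_N\in D_N$ define an open set $\Omega$ of pairs $(t,\overline x_N)$, on which all $z_k$ and $r_{k+1}$ are locally Lipschitz. Let $[0,\tau)$ be the interval of the unique maximal solution in $\Omega$, and put $J=[0,\tau)\cap[0,t_c]$. Along this solution we prove the following for each $k\in[1;N]$:
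\begin{quote}
\emph{If $r_1,\dots,r_k$ are Lipschitz on $J$, then so is $r_{k+1}$, and $z_k(J)$ lies in a compact set $K_k\subset D_k$.}
\end{quote}

\noindent\underline{\textit{Step (i):}} For $j\le k$, the state $x_j=r_j+G_jz_j$ is bounded on $J$. Hence so are $f_k(\overline x_k)$ and $g_k(\overline x_k)$. The difference $x_{k+1}-r_{k+1}$ is also bounded, since it is $G_{k+1}z_{k+1}$ for $k<N$ and $0$ for $k=N$. By \eqref{eq:sys} and \eqref{eq:z},
\begin{equation}\label{eq:err}
G_k\dot z_k=g_kr_{k+1}+b,\qquad b:=f_k+w_k+g_k(x_{k+1}-r_{k+1})-\dot r_k-\dot G_kz_k,
\end{equation}
and every term of $b$ is bounded on $J$.

\medskip\noindent\underline{\textit{Step (ii):}} We bound the time derivative of $V_k(z_k)$ from above. For $k\ge2$, \eqref{eq:ck}, \eqref{eq:err} and Assumption~\ref{as:pd} give
\begin{equation}\label{eq:box}
\kappa_k\dot V_k=-r_{k+1}^\top(g_kr_{k+1}+b)\le\norm b\norm{r_{k+1}}-\underline g_k\norm{r_{k+1}}^2\le\frac{\norm b^2}{4\underline g_k}.
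\end{equation}
For $k=1$, put $a=\norm{z_1}$. Since $\rho$ has a positive minimum, $\norm b/\rho\le M$ for a constant $M$. Now $\dot z_1=-\kappa_1\psi(a)g_1z_1+b/\rho$, so
\begin{equation}\label{eq:ball}
\dot V_1=\frac{2z_1^\top\dot z_1}{1-a^2}\le\frac{2a\big(M-\kappa_1\underline g_1a\psi(a)\big)}{1-a^2}.
\end{equation}
The right-hand side is a continuous function of $a\in[0,1)$ that is negative near $1$, so it is bounded above. In both cases, $\dot V_k\le C$ for a constant $C\ge0$.

\medskip\noindent\underline{\textit{Step (iii):}} Integrating, we find that $z_k$ stays in the compact set $K_k=\{V_k\le V_k(z_k(0))+Ct_c\}$. On $[0,t_c]\times K_k$, the map $(t,z_k)\mapsto r_{k+1}$ is bounded and Lipschitz. Its boundedness makes $\dot z_k$ bounded, by \eqref{eq:err}. Therefore $r_{k+1}$ is Lipschitz on $J$, as claimed.

\medskip
By Lemma~\ref{lem:tube}, $r_1=\sigma$ is Lipschitz, so induction yields $K_1,\dots,K_N$. The formulas $x_k=r_k+G_kz_k$ map $[0,t_c]\times K_1\times\dots\times K_N$ continuously into $\Omega$. If $\tau\le t_c$, the whole graph of the maximal solution would lie in the compact image of this map, which is impossible. Hence $\tau>t_c$. The state and input are then continuous on $[0,t_c]$, and $z_1\in D_1$ says that $\norm{y-\sigma}<\rho$. Lemma~\ref{lem:tube} gives the T-RAS task.
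\end{proof}

\begin{remark}
The initial inequalities are written as non-strict in \cite{DUJ}. Equality makes a logarithm in the controller infinite, and the proof there also starts in the open domain. Suppose one nevertheless admits a solution that starts on the boundary and has a defined controller for small $t>0$. The proof above, started at any such time, shows that this solution also extends to $t_c$ and stays in $\Gamma$.
\end{remark}

\begin{remark}\label{rem:L2}
The theorem remains true if $w_2,\dots,w_N$ are only square-integrable on $[0,t_c]$. In the induction, replace ``Lipschitz on $J$'' by ``absolutely continuous with derivative in $L^2(J)$''. For $k=1$ nothing changes. For $k\ge2$ we have $b\in L^2(J)$, so the bound \eqref{eq:box} is integrable and again gives a compact $K_k$. Then $\dot z_k\in L^2(J)$ by \eqref{eq:err}, and hence $\dot r_{k+1}\in L^2(J)$.
\end{remark}

\section{Case Studies}
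We examine the hypothesis that $\Gamma$ is an STT in two situations. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Converging Obstacles}\label{sec:fail}
Take $n=2$, $s=\eta=0$ and $\So=\T=\B(0,1)$, with the values $\rho_{\min}=0.1$, $\rho_{\max}=0.9$ and $\nu=8$ from \cite[Table~1]{DUJ}. Place four point obstacles at $(\pm\ell(t),0)$ and $(0,\pm\ell(t))$, where $\ell$ is smooth and $\ell(0)=\ell(t_c)=2$. Give them equal gains, and let $v_j$ be $m_j$ rotated by $\pi/2$. Opposite terms in \eqref{eq:cen} cancel at the origin, so $\sigma\equiv0$ is the unique solution as long as $\ell>0.1$.

If $\min\ell=0.15$, then Assumption~\ref{as:sep} holds and $\rho(0)>0$. At the minimum, however, $\ex^{-8\rho}>4\ex^{-1.2}>1$. The radius is then negative, contrary to \cite[Theorem~3.2(iii)]{DUJ}, and no output can lie in $\Gamma(t)$. If $\ell$ reaches $0.1$, the center runs into the pole of every $m_j$. Thus neither requirement of Definition~\ref{def:stt} is automatic.

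\subsection{Separated Obstacles}
The repulsion argument of \cite[Theorem~3.2]{DUJ} omits the influence of the other obstacles. It becomes valid when they keep apart, and then only the terminal condition on $\sigma$ has to be assumed.

\begin{proposition}
Suppose that the balls $\B(o^{(j)}(t),\rho_o^{(j)}(t)+\rho_{\min})$ are pairwise disjoint for each $t\in[0,t_c]$, that each $v_j$ is a continuous function of $(t,\sigma)$ on $\{d_j>\rho_{\min}\}$, and that $\ex^{-\nu\rho_{\max}}+n_o\ex^{-\nu\rho_{\min}}<1$. Then \eqref{eq:cen} has a solution on $[0,t_c)$, and $\inf\rho>0$ along it.
\end{proposition}

\begin{proof}
Since $\B(s,\rho_{\max})$ misses $\U(0)$, we have $d_j(0)>\rho_{\min}$. Take a maximal solution in the region where $t<t_c$ and all $d_j>\rho_{\min}$, and suppose that it ends at $\tau<t_c$. Far from $\eta$, all $\theta_j$ vanish and $\norm{\sigma-\eta}$ decreases, so $\sigma$ is bounded.

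Disjointness, compactness and the triangle inequality give $\delta>0$ with $d_i+d_j\ge2(\rho_{\min}+\delta)$ for $i\ne j$. While $d_j\le\rho_{\min}+\delta$, all terms of \eqref{eq:cen} except the $j$th summand are therefore bounded. Since $v_j\perp\sigma-o^{(j)}$, at those times $\dot d_j\ge k_{2,j}\theta_j\norm{m_j}-C$ for a constant $C$. This is positive once $d_j$ is close enough to $\rho_{\min}$. So each $d_j$ stays bounded away from $\rho_{\min}$, and the graph lies in a compact subset of the region, a contradiction. The bound on $\rho$ follows from \eqref{eq:rad} and $d_j>\rho_{\min}$.
\end{proof}

\section{Comparison and Discussion}
Three parts of the argument in \cite{DUJ,DBJ} are no longer needed. The obstacle barriers and the case analysis for the radius give way to Lemma~\ref{lem:tube}. The splitting of the Lyapunov derivative, the resulting threshold and its invariance give way to integrating a constant. The separate existence and continuation arguments for each stage give way to a single one.

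The induction also settles three points left open there. It keeps the mismatch $x_{k+1}-r_{k+1}$, it covers the case $y=\sigma$, and it proves that $\dot r_k$ is bounded, which the arXiv version of \cite{DBJ} infers from boundedness of $r_k$. No derivative of the control law has to be computed.

The crossing-time arguments of \cite{BIR,ZY} are the other short route to results of this type. Applied to one coordinate at a time, they fail for the stages $k\ge2$ under Assumption~\ref{as:pd}. For example, take
\[
g_k=\begin{pmatrix}1&-2\\2&1\end{pmatrix},
\]
whose symmetric part is $I_2$, and let $G_k$ be a multiple of $I_2$. At $z_k=(a,a)$ with $a>0$, we have $g_kr_{k+1}=c\,(1,-3)^\top$, where $c\to+\infty$ as $a\to1$. The feedback thus pushes the first coordinate outward, arbitrarily hard. Inequality \eqref{eq:box} handles this coupling in one line. It also needs no pointwise bound on $b$, whereas a fixed threshold does; this is the source of Remark~\ref{rem:L2}.

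Integral estimates on finite intervals also appear in Kirchhoff's recent work on star-shaped funnels \cite{K}. There they are combined with a threshold, and the plant is $\dot x=f(x)+u$. The price of dropping thresholds altogether is that our bounds depend on $t_c$. This costs nothing here, since the theorem concerns only $[0,t_c]$.

\section{Conclusion}
For a well-defined tube, the main theorem of \cite{DUJ} follows from one property of its controller: each stage turns a Lipschitz reference into a Lipschitz reference for the next. The inequalities \eqref{eq:box} and \eqref{eq:ball} establish this property. It would be useful to find conditions on the obstacles alone that also guarantee Assumption~\ref{as:sep}.

\end{document}
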